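# How much must the encroaching supplier give up to let its rival grow? A Tight Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the encroachment game of Wadhwa and Kavitha, an optimally pricing supplier can push an independent (out-house) manufacturer to break-even once the latter's market potential becomes large. We determine how far this paradox extends to suppliers that are only nearly optimal. Call a deterministic pricing policy *$s$-safe* if growth always leaves the out-house at least a fraction $s$ of its earlier profit. Suppose that essentialness is at least $1/2$, the fallback rate is at most $3/4$, and the out-house is *superior*: its price sensitivity is below half that of the in-house unit, and its production cost is no higher. Then the worst-case loss of every $s$-safe policy is at least a fraction $s/(\sqrt2+\sqrt s)^2$ of the supplier's optimal profit before fixed costs, up to an error that vanishes with the out-house's price sensitivity. Under the model's viability assumption, an explicit policy never loses more than this fraction. It uses prices alone against a superior out-house, and prices with rebates otherwise. An example shows that the rebates cannot always be dropped. Removing the paradox entirely thus costs exactly $3-2\sqrt2\approx17.2\%$ in the worst case.

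*Keywords:* supplier encroachment, Stackelberg game, market potential, lower bound

## 1. Introduction

An encroaching supplier sells to consumers through an in-house unit, and also sells raw material to an out-house manufacturer. The out-house is therefore both its customer and its rival. Wadhwa and Kavitha [1] study a Stackelberg model of this arrangement and single out one finding as the most surprising. A strong out-house can be profitable while its market potential is small, and yet be held at break-even once that potential is large.

The finding concerns an exactly optimal supplier. Near the switch to break-even, two regimes earn almost the same, so one might hope that a small sacrifice removes the paradox. The supplier has reason to want this, because an out-house that is punished for growing can choose to stay small. We therefore ask:

> *How close to optimal can the supplier remain, if growth must not hurt the out-house?*

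We use the model and the viability assumption of [1]. Policies are deterministic, and losses are fractions of the optimal profit before fixed operating costs. The paper has three results.

i) **A lower bound.** Against a superior out-house, every $s$-safe policy has a worst-case loss of at least $\min\{\lambda(s),(1-\eta)^+\}$, up to an explicit error that vanishes with the out-house's price sensitivity. Here $\lambda(s)=s/(\sqrt2+\sqrt s)^2$, and the score $\eta$ depends only on essentialness and fallback. The bound holds even if the supplier may pay rebates (Theorem 1).

ii) **A matching policy.** With rebates, a loss of $\lambda(s)$ suffices in every market. Against a superior out-house, prices alone achieve this (Theorem 2). They can fail once the ratio of price sensitivities is raised from $1/2$ to $0.58$ (Theorem 3).

iii) **The cost of ignoring the paradox.** Suppose that a superior out-house can shed customers before prices are set, that $\eta<1$, and that optimal pricing leaves it a profit at some potential. Then optimal pricing retains a vanishing fraction of its nominal profit as the out-house's potential grows (Theorem 4).

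### Literature Review

Chiang, Chhajed and Hess [3] and Arya, Mittendorf and Sappington [4] show that a direct channel can benefit the downstream firm. The model used here comes from [2] and [1], and the paradox is due to [1].

The idea that an agent can gain by weakening itself is old. It appears in the destruction of endowments [5, 6] and in judo economics [7]. A related concern motivates the monotone contracts of Innes [8]. Farrell and Katz [9] show how an integrated monopolist's ability to squeeze an independent firm can weaken that firm's incentive to innovate. Jiang, Jerath and Srinivasan [10] study a seller that masks its demand to keep a platform from entering.

Closest in method are Harks and von Falkenhausen [11], who give tight worst-case bounds on how much a favourable price shock can hurt a multimarket Cournot firm. They bound the size of a paradox, whereas we bound what a leader must pay to remove one. We know of no earlier bound of this kind for encroachment.

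## 2. Model Description

The coalition of the supplier and its in-house unit quotes a retail price $p\ge0$ and a wholesale price $q\ge0$. The out-house then quotes a retail price $p_e$ or leaves. It operates when indifferent.

### 2.1. Market Response

The in-house and out-house have market potentials $a,d>0$ and price sensitivities $\alpha_M,\alpha_e>0$. Essentialness is $\varepsilon\in(0,1]$, the fallback rate is $r\in[0,1]$, and $\beta:=1-r\varepsilon>0$. Put $X=a+\varepsilon d$ and $Y=d+\varepsilon a$. As in [1], the coalition has three choices.

- **Co-existence.** Prices obey $\alpha_Mp\le X$ and $\alpha_ep_e\le Y$. The demands are $D_M=(a-\alpha_Mp+\varepsilon\alpha_ep_e)^+$ and $D_e=(d-\alpha_ep_e+\varepsilon\alpha_Mp)^+$. The sub-regime in which the out-house just breaks even is called Op.
- **Shutdown of the in-house (Sh).** Here $D_M=0$ and $D_e=(Y-\beta\alpha_ep_e)^+$.
- **Elimination of the out-house (E$\ell$).** Here $D_e=0$ and $D_M=(X-\beta\alpha_Mp)^+$.

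Following [1, Section 4], the price ceilings apply only under co-existence.

### 2.2. Utilities

The unit costs are $C_S,C_M,C_e\ge0$, and the operating costs are $O_S,O_M\ge0$ and $O_e>0$. The utilities are
$$U_{\mathbb V}=D_M(p-C_M-C_S)+D_e(q-C_S)-O_S-O_M,\qquad U_e=D_e(p_e-q-C_e)-O_e,$$
except that a closed unit pays no operating cost. Write
$$k=\frac{\alpha_e}{\alpha_M},\quad b=\alpha_M(C_M+C_S),\quad c=\alpha_e(C_e+C_S),\quad o=\alpha_eO_e,\quad f=\alpha_eO_M,\quad j=d-c.$$
Throughout we impose the viability assumption of [1].

**A.1** $\quad a\ge b+2\sqrt{\alpha_M(O_S+O_M)}$ and $d\ge d_0:=c+\max\{\sqrt{8\alpha_e(O_S+O_M)},\,4\sqrt o\}$.

In particular, $a\ge b$, $o\le j^2/16$ and $f\le j^2/8$.

A *market* is a choice of all parameters except $d$. It is *superior* if $2\alpha_e<\alpha_M$ and $C_e\le C_M$, that is, if $k<1/2$ and $c\le kb$. This class contains the one in which [1, Section 5.1.2] finds the paradox.

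We work with the coalition's *payoff* $v=\alpha_e(U_{\mathbb V}+O_S+O_M)$ and the out-house's *rent* $u=\alpha_e(U_e+O_e)\ge o$. The optimal payoff at potential $d$ is $W=W(d)$.

### 2.3. Preliminary analysis

It is convenient to describe an action by the rent $u=t^2$ that it leaves.

Under co-existence, put $x=\alpha_Mp$ and $w=\alpha_e(q+C_e)$. Also put
$$\xi=x-b,\qquad m=\varepsilon(x-a),\qquad A=j+\varepsilon x,\qquad N=X-(1-\varepsilon^2)x.$$
By concavity, an operating out-house chooses $\alpha_ep_e=\min\{(d+\varepsilon x+w)/2,\,Y\}$. Below the ceiling, its sales $D$ exceed $m$ and equal its scaled margin $\alpha_ep_e-w$. At the ceiling, $D=m$ and the margin is at most $m$. Hence
$$D=\max\{t,m\},\qquad w-c=A-D-t^2/D,$$
$$v(x,t)=k\xi(N-\varepsilon D)^++D(A-D)-t^2. \tag{1}$$

A pair with $0\le x\le X$ and $t\ge\sqrt o$ is *feasible* if this $w$ gives $q\ge0$. The condition $D\le A/2$ is sufficient. Since $w$ decreases in $t$ and increases in $x$ and $d$, feasibility survives lowering $t$ or raising $x$ or $d$, within their ranges. The best co-existence payoff $W_{co}(d)$ is attained and is continuous in $d$, by the maximum theorem.

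For the other two choices, put $B=(Y-\beta c)/\sqrt\beta\ge j$ and $L=X-\beta b$. In Sh the same calculation gives $v=f+t(B-2t)$, and every $t\in[\sqrt o,B/2]$ is feasible. In E$\ell$ we have $u=o$. The best payoffs are
$$W_{sh}=f+\frac{B^2}{8}\quad(\text{at }t=B/4),\qquad W_{el}=\frac{kL^2}{4\beta}. \tag{2}$$
Under A.1, closing everything is no better than E$\ell$. Thus $W=\max\{W_{co},W_{sh},W_{el}\}$.

Let $(x,t_*)$ be a best co-existence action, with sales $D_*$. Call it *capped* if $t_*\le m$, and *uncapped* otherwise. Set $\chi=1$ if $N\ge\varepsilon D_*$ and $\chi=0$ otherwise. Finally, let $\kappa=\chi k\varepsilon\xi$ and $K=A-\kappa$.

**Lemma 1.** *A best co-existence action has $x\ge b$. For every feasible $t$,*
$$v(x,t)\ge\chi k\xi N+D(K-D)-t^2, \tag{3}$$
*with equality at $t_*$. If the action is capped, then $t_*=\sqrt o$. If it is uncapped, then $t_*=\max\{K/4,\sqrt o\}$.*

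**Lemma 2.** *$W$ is nondecreasing in $d$. If an optimal action leaves rent $t_*^2>o$, then $W\ge2t_*^2$. In that case, for each $t\in[\sqrt o,t_*]$, raising $q$ gives rent $t^2$ and payoff at least $W-2(t_*-t)^2$.*

All proofs are in the appendices.

### 2.4. Safe policies

A *policy* assigns to every $d\ge d_0$ an action and a nonnegative lump-sum rebate, paid by the coalition to the out-house. The resulting $v(d)$ and $u(d)$ include the rebate. The policy is *price-only* if it never pays one. Its *loss* is $\sup_d\,(1-v(d)/W(d))$.

For $s\in(0,1]$, the policy is *$s$-safe* if
$$u(d)-o\ \ge\ s\,(u(d')-o)\qquad\text{whenever }d\ge d'\ge d_0.$$
Thus a 1-safe policy has no paradox at all. Let $\Lambda(s)$ be the infimum of the loss over $s$-safe policies. Let $\Lambda_0(s)\ge\Lambda(s)$ be the infimum over the price-only ones.

## 3. Lower bound: what safety must cost

Define
$$\lambda(s)=\frac{s}{(\sqrt2+\sqrt s)^2},\qquad \eta=\frac{\max\{(1+\varepsilon^2)^2,\ 1/\beta\}}{8\varepsilon^2},\qquad \zeta=\frac{k}{\varepsilon^2\beta}+\frac{d_0}{\varepsilon a}.$$
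The error term $\zeta$ tends to zero as $\alpha_e\to0$ with the other parameters fixed. In that limit, and for a very large out-house, the score $\eta$ compares the payoff from ordinary wholesale pricing with the payoff from Op.

**Theorem 1. [Lower bound]** *In every superior market and for every $s\in(0,1]$,*
$$\Lambda(s)\ \ge\ \min\{\lambda(s),\,(1-\eta)^+\}-16\zeta.$$

**Proof** is in Appendix B.

**Remarks:**

(a) The reason for the bound is that the best payoff, as a function of the rent, has two peaks. One leaves the out-house half of what the coalition earns, and the other holds it at break-even. The first dominates for small $d$ and the second for large $d$. An optimal supplier jumps between them, while a 1-safe supplier must pass through the valley.

(b) The bound also holds for losses measured in net profit, since subtracting fixed costs only increases a relative loss.

## 4. A matching policy

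Fix an optimal action at each $d$, choosing E$\ell$ only when it is strictly best. Let $t_*(d)^2$ be its rent, and put
$$T(d)=\sup_{d_0\le d'\le d}t_*(d'),\quad \gamma=\frac{\sqrt2}{\sqrt2+\sqrt s},\quad \overline u=\max\{o,\gamma^2T^2\},\quad \underline u=o+s(\overline u-o). \tag{4}$$
The *band policy* starts from the optimal action and moves the rent to the nearest point of $[\underline u,\overline u]$. It lowers the rent by raising $q$. It raises the rent by a rebate or, in a superior market, by cutting $q$.

**Theorem 2. [Matching policy]** *Let $s\in(0,1]$.*

*i) In every market, $\Lambda(s)\le\lambda(s)$.*

*ii) In every superior market, $\Lambda_0(s)\le\min\{\lambda(s),\,(1-\eta)^++16\zeta\}$.*

**Proof** is in Appendix C.

In a superior market, both $\Lambda(s)$ and $\Lambda_0(s)$ are therefore within $16\zeta$ of $\min\{\lambda(s),(1-\eta)^+\}$.

Now let $\varepsilon\ge1/2$ and $r\le3/4$. Then $(1+\varepsilon^2)^2/(8\varepsilon^2)\le25/32$ and $\varepsilon^2\beta\ge5/32$, so $\eta\le4/5$. Also $\lambda(s)\le3-2\sqrt2<1/5$. Letting $\alpha_e\to0$ gives the exact worst case.

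**Corollary 1. [Exact cost of safety]** *Fix $\varepsilon\ge1/2$ and $r\le3/4$. The supremum of $\Lambda(s)$ over all markets equals $\lambda(s)$, and so does the supremum of $\Lambda_0(s)$ over superior markets. For $s=1$ this value is $3-2\sqrt2$.*

Part (ii) of Theorem 2 does not extend to all markets.

**Theorem 3. [Rebates can be necessary]** *There is a market with $C_e<C_M$ and $\alpha_e=0.58\,\alpha_M$ in which $\Lambda_0(1)\ge0.18>3-2\sqrt2$.*

**Proof** is in Appendix D.

## 5. When the out-house can shed customers

Suppose that the coalition commits to a policy. An out-house of true potential $\bar d$ then keeps a potential $d\in[d_0,\bar d]$ that maximizes $u(d)$, and it keeps $\bar d$ if that is a maximizer. We consider policies for which these maxima exist. The *realized loss* is $\sup_{\bar d}\,(1-v(d)/W(\bar d))$.

**Theorem 4. [Shedding]** *Consider a superior market.*

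*i) Every policy has realized loss at least $\min\{3-2\sqrt2,(1-\eta)^+\}-16\zeta$. Some price-only policy has realized loss at most $3-2\sqrt2$.*

*ii) Let $\eta<1$. Then Op is the only optimal regime for all large $d$. If a policy is optimal at every $d$ and leaves the out-house a positive utility at some $d$, then its realized loss is $1$. When $\zeta<1/24$, every optimal action at $d_0$ leaves a positive utility.*

*iii) Let $\eta>1$. Then for all large $d$, every optimal action leaves rent at least $(d-c)^2/16$.*

**Proof** is in Appendix E.

The condition $\eta<1$ means that $\varepsilon>\sqrt2-1$ and $8\varepsilon^2(1-r\varepsilon)>1$. Within the superior class, it does not depend on any cost, potential or price sensitivity.

**Remark:** We do not use the switching criterion of [1, Lemma 1], which misplaces the switch. For $\varepsilon\to1$ and $\alpha_e\to0$, it predicts a profitable out-house whenever $d<a/2$. At $d=0.3a$, however, (1) gives the limiting payoff $0.39a^2$ in Op, against at most $0.32a^2$ at uncapped actions. The paradox itself stands, with the switch at $d=(\sqrt2-1)a/2$ in this limit.

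## 6. Numerical illustration

The lower bound is nearly tight in the example of [1, Section 6.2]. There $a=800$, $\alpha_M=0.1$, $\alpha_e=10^{-5}$, $(C_M,C_e,C_S)=(4,1,3)$, and all operating costs equal $10$. For $\varepsilon\in\{0.65,0.95\}$ and $r\le1/2$, we have $\eta<0.6$ and $\zeta<4.3\times10^{-4}$. Theorems 1 and 2 give
$$0.164\le\Lambda(1)\le\Lambda_0(1)\le0.172.$$
So every policy that earns at least $84\%$ of the optimum at all potentials exhibits the paradox. The band policy earns at least $82.8\%$ and does not.

For comparison, take $\varepsilon=0.95$ and $r=0$, and neglect terms of order $\zeta$. Facing optimal pricing, an out-house of potential $800$ retreats to about $178$. The coalition then keeps about $13\%$ of its nominal optimum.

## 7. Conclusions

In the worst case, the market-potential paradox of [1] persists for all suppliers whose loss is below $3-2\sqrt2$, and at that loss it can be removed. The curve $\lambda(s)$ gives the exact worst-case price of each intermediate level of protection.

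These results concern deterministic policies under the linear demands and price ceilings of [1]. We have not determined the constant for randomized policies, for nonlinear demand, or for price-only policies outside the superior class.

# Appendices

## Appendix A. Preliminary results

**Proof of Lemma 1.** Suppose $x<b$, and replace $x$ by $b$ with $t$ fixed. Since $b\le a$, we have $D=t$ before and after. The first term of (1) rises weakly to zero and the second rises strictly, a contradiction. So $\xi\ge0$, and (3) follows from $y^+\ge\chi y$.

If $t_*\le m$, lowering $t$ increases (1), so $t_*=\sqrt o$. If $t_*>m$, the right side of (3) equals $\chi k\xi N+t(K-2t)$ near $t_*$. A small decrease of $t$ improves it when $t_*>\max\{K/4,\sqrt o\}$. A small increase improves it when $t_*<K/4$, and is feasible because $K\le A$. ∎

**Proof of Lemma 2.** For $x\ge b$, the payoff (1) increases with $d$, and so do the payoffs (2). Hence $W$ is nondecreasing.

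Let $t_*^2>o$. In Sh the claims follow from $v=f+t(B-2t)$. Otherwise the action is uncapped with $t_*=K/4$, so $W=\chi k\xi N+2t_*^2\ge2t_*^2$. For $t\le t_*$ we have $t\le D\le K/4$. Then (3) gives
$$v\ge\chi k\xi N+t(K-2t)=W-2(t_*-t)^2. \qquad ∎$$

**Three facts about superior markets.** Put $Z=j+\varepsilon a$ and $\bar A=j+\varepsilon X$, so that $A=Z+m\le\bar A$.

**(F1)** Since $b\ge2c$ and $d\ge c$,
$$c-\varepsilon b\le(1-2\varepsilon)c\le(1-\varepsilon^2)d.$$
This gives $\varepsilon(X-b)\le Z$. For $b\le x\le X$ it follows that $m\le\varepsilon\xi\le Z$, $m\le A/2$, $\bar A\le2Z$ and $\kappa\le Z/2$.

**(F2)** We have $K\ge j+\varepsilon x/2\ge\max\{A/2,4\sqrt o\}$. So an uncapped best action has $t_*=K/4$ and $W_{co}=\chi k\xi N+K^2/8$. A capped one has $\chi=1$ and
$$W_{co}=k\xi(X-x+\varepsilon^2a)+mZ-o. \tag{5}$$

**(F3)** At an uncapped best action, the right side of (3) has $x$-derivative
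$$\chi k\big(N-(1-\varepsilon^2)\xi\big)+(1-\chi k)\varepsilon t_*. \tag{6}$$
If $x<X$, this is nonpositive, which forces $\chi=1$ and $N\le\xi$. Since $N\ge X-x$, every uncapped best action has $x\ge X/2$.

## Appendix B. The lower bound

Put
$$P=\varepsilon^2dY,\qquad R=\max\{Y+\varepsilon^2d,\ Y/\sqrt\beta\},\qquad \Omega=\max\{P,R^2/8\}.$$
These are continuous and increasing in $d$. Also $Y^2\le8\Omega$ and $d_0\le\zeta Y$.

With $z=\varepsilon^2d/Y$, we have $R^2/(8P)=\max\{(1+z)^2,1/\beta\}/(8z)$. As $d\to\infty$, $z$ increases to $\varepsilon^2\le1$. Hence
$$R^2/(8\Omega)\ \text{ is nonincreasing in $d$ and tends to }\min\{1,\eta\}. \tag{7}$$

**Lemma 3.** *Consider a superior market, with $P,R,\Omega,Y$ evaluated at $d$.*

*i) Every action and rebate at a potential $d'\le d$ satisfies*
$$v-\zeta Y^2\le\max\Big\{P-u,\ \max_{0\le t\le\sqrt u}t(R-2t)\Big\}. \tag{8}$$

*ii) Some action at $d$ has rent $\max\{\bar A,B\}^2/16$ and payoff at least $R^2/8-d_0Y$.*

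*iii) $\Omega-d_0Y\le W\le\Omega+\zeta Y^2$.*

**Proof.** By A.1, $cY+o+f\le d_0Y\le d_0Y^2/(\varepsilon a)$. Since $X\le Y/\varepsilon$, both $W_{el}$ and the first term of (1) are at most $kY^2/(\varepsilon^2\beta)$.

(i) By monotonicity we may take $d'=d$. A rebate leaves $v+u$ unchanged, and the rent $t^2$ before the rebate is at most $u$. Apart from terms totalling at most $\zeta Y^2$, the sum $v+u$ equals:

- $mZ\le P$ or $t(A-t)\le t(R-t)$ under co-existence;
- $t(B-t)\le t(R-t)$ in Sh;
- zero in E$\ell$.

Subtracting $u\ge t^2$ gives (8).

(ii) Take $x=X$, so that $m=\varepsilon^2d\le\bar A/2$ by (F1). Every $t\in[\sqrt o,\bar A/2]$ is then feasible, and
$$v(X,t)\ge\max\{t(\bar A-t),\,mZ\}-t^2. \tag{9}$$
The choice $t=\bar A/4$ earns at least $\bar A^2/8$, and Sh with $t=B/4$ earns at least $B^2/8$. Finally, $\bar A^2\ge(Y+\varepsilon^2d)^2-4cY$ and $B^2\ge Y^2/\beta-2cY$.

(iii) The choice $t=\sqrt o$ in (9) earns at least $P-cY-o$. Together with (ii), this gives the lower bound. The upper bound follows from (8). ∎

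**Proof of Theorem 1.** Suppose that an $s$-safe policy has loss $l$ with
$$\delta:=l+16\zeta<\min\{\lambda(s),(1-\eta)^+\}.$$
Then $\delta<1/2$ and $\zeta<1/16$. By Lemma 3(iii), at every $d$,
$$v-\zeta Y^2\ge(1-l)(\Omega-\zeta Y^2)-\zeta Y^2\ge(1-\delta)\Omega.$$

Call $d$ *low* if $P-u\ge(1-\delta)\Omega$. At a low $d$,
$$u\le\delta\,\Omega. \tag{10}$$
At any other $d$, (8) provides $t\le\sqrt u$ with $t(R-2t)\ge(1-\delta)\Omega$. In particular, $R^2/8\ge(1-\delta)\Omega$. Since $R\le\sqrt{8\Omega}$, we also have $t(R-2t)\le\Omega-(\sqrt\Omega-\sqrt2\,t)^2$. Therefore
$$u\ge t^2\ge\tfrac12(1-\sqrt\delta)^2\,\Omega. \tag{11}$$

By (7) and $1-\delta>\eta$, all large $d$ are low. At $d_0$ we have $P\le d_0Y\le8\zeta\Omega<(1-\delta)\Omega$, so no $d$ near $d_0$ is low. Thus the infimum $d^*$ of the low potentials satisfies $d_0<d^*<\infty$.

Take $d'<d^*$ and a low $d''\ge d^*$. Safety gives $u(d'')\ge s\,u(d')$. Apply (10) at $d''$ and (11) at $d'$, and let both potentials tend to $d^*$. Continuity of $\Omega$ yields $\delta\ge s(1-\sqrt\delta)^2/2$. This is equivalent to $\delta\ge\lambda(s)$, a contradiction. ∎

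## Appendix C. The matching policy

**Proof of Theorem 2(i).** Write $\lambda=\lambda(s)$, and note that $\lambda=(1-\gamma)^2=s\gamma^2/2$. Since $\overline u$ is nondecreasing, every policy with rent in $[\underline u,\overline u]$ is $s$-safe. There is no loss when $t_*^2$ lies in this band.

If $t_*^2>\overline u$, apply Lemma 2 with $t=\sqrt{\overline u}\ge\gamma t_*$. The payoff falls by at most $2(1-\gamma)^2t_*^2\le\lambda W$.

If $t_*^2<\underline u$, then $\overline u=\gamma^2T^2>o$. Lemma 2, applied at the potentials $d'\le d$, gives $2T^2\le W(d)$. The rebate needed is
$$\underline u-t_*^2\le\underline u-o\le s\gamma^2T^2\le\lambda W. \tag{12}$$
This proves part (i). ∎

Two lemmas allow us to replace the rebate by a price cut. The first rules out a rebate to an eliminated out-house.

**Lemma 4.** *In a superior market, $W_{el}-W_{sh}$ is nonincreasing in $d$. If E$\ell$ is strictly best at $d_1$, it is strictly best throughout $[d_0,d_1]$.*

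**Proof.** By (F1), the derivative of $4\beta(W_{el}-W_{sh})$ is
$$2k\varepsilon L-(Y-\beta c)\le\beta(c-\varepsilon b)-(1-\varepsilon^2)d\le0.$$
So if E$\ell$ is strictly best at $d_1$, then $W_{el}>W_{sh}$ on $[d_0,d_1]$. On this interval, (2) gives $L\ge Y-\beta c\ge Z$.

Put $h=a-b$ and $\omega=\varepsilon(\varepsilon-r)b$, so that $\omega\le\varepsilon^2(1-r)b$. The inequality $L\ge Y-\beta c$ reads $(1-\varepsilon)(a-d)\ge\beta(b-c)$. Since $d\ge c$, it implies
$$(1-\varepsilon)h\ge\varepsilon(1-r)(b-c). \tag{13}$$

As $W_{el}$ is proportional to $L^2$, it suffices to show that $W_{co}/L^2$ is nondecreasing on $[d_0,d_1]$. This function is continuous, so we need only show that its lower right Dini derivative is nonnegative.

Start from a best co-existence action. Keep $t=t_*$, raise $d$ at unit speed, and raise $x$ at a speed in $[0,\varepsilon]$. The action stays feasible. Let $\dot v$ be the right derivative of the right side of (3), with $\chi$ fixed. Since $\dot L=\varepsilon$, we need $\Delta:=L\dot v-2\varepsilon W_{co}\ge0$.

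*Case 1: capped.* Move $x$ at speed $\varepsilon\xi/L$. Differentiating (5) and using $\varepsilon\xi=m+\varepsilon h$ gives
$$\Delta\ge m(L-\varepsilon Z)+\varepsilon^2hZ-\kappa(\varepsilon^2h+\omega)\ge Z\big((1-\varepsilon)m+\varepsilon^2h\big)-\kappa(\varepsilon^2h+\omega).$$
If $\varepsilon\le2/3$, this is nonnegative because $\varepsilon^2h+\omega\le\varepsilon^2a\le\varepsilon Z$ and $\kappa\le(m+\varepsilon h)/2$. If $\varepsilon\ge2/3$, then (13) and $b\le2(b-c)$ give $\omega\le2\varepsilon(1-\varepsilon)h\le\varepsilon^2h$. The claim then follows from $\kappa\le Z/2$.

*Case 2: uncapped, $\chi=0$.* Move $x$ at speed $\varepsilon$. Then $\Delta=t_*\big((1+\varepsilon^2)L-\varepsilon A\big)$, which is nonnegative because $A\le2Z\le2L$.

*Case 3: uncapped, $\chi=1$.* Move $x$ at speed $\varepsilon\xi/L$. Put $\hat a=h+\varepsilon c$ and $\hat d=j+\varepsilon b$, so that $4t_*=\hat d+(1-k)\varepsilon\xi\ge\hat d+\kappa$. By (F2) and (6),
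$$\Delta=\kappa\big(L-N-(1-\varepsilon^2)\xi\big)+t_*(L-\varepsilon\hat d)=t_*(\hat a-\omega)-\kappa\omega.$$
This is nonnegative if $\omega\le0$. Otherwise put $n=\hat a/\omega$. By (13) and $c\le b/2$,
$$(1-\varepsilon)\hat a\ge\varepsilon(1-r)(b-\varepsilon c)\ge(1-\varepsilon/2)\,\omega/\varepsilon.$$
Hence $\varepsilon<1$ and
$$n-1\ge\frac{1-3\varepsilon/2+\varepsilon^2}{\varepsilon(1-\varepsilon)}\ge4\varepsilon^2.$$
The last step holds because the numerator is at least $7/16$ and $\varepsilon^3(1-\varepsilon)\le27/256$.

Next, $\omega\le\varepsilon^2b$ gives $\kappa\le\varepsilon(X-b)/2=(\varepsilon\hat a+\varepsilon^2j)/2\le n\varepsilon^2\hat d/2$. Since $n(5-n)\le25/4$,
$$4\Delta/\omega\ge(n-1)\hat d-(5-n)\kappa\ge\big(4-\tfrac{25}{8}\big)\varepsilon^2\hat d\ge0. \qquad ∎$$

**Lemma 5.** *In a superior market, suppose that $T(d)>\sqrt o$. Then there is $H\ge j$ with $T\le3H/4$ and the following property. For every $t\in[t_*,H/2]$, cutting $q$ in the optimal action gives rent $t^2$ without reducing $v+u$.*

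**Proof.** By Lemma 4, the chosen optimal action is not E$\ell$. Since $2T^2\le W$, the bound $T\le3H/4$ holds whenever $W\le9H^2/8$.

In Sh, take $H=B$. Then $W\le B^2/4$, and $v+u=f+t(B-t)$ increases up to $t=B/2$.

Under co-existence, take
$$H=\max\{Z,2m\}\ \text{ if capped},\qquad H=\min\{A,3K/2\}\ \text{ if uncapped}.$$
By (F1) and (F2), $H\ge j$ and $D\le A/2$, so the cut is feasible. By (3), $v+u$ does not fall if $D=D_*$ or $D+D_*\le K$. In the capped case, either $t\le m$, or else $t\le Z/2$ and $t+m\le Z+m-\kappa=K$. In the uncapped case, $t+t_*\le3K/4+K/4=K$. It remains to bound $T$.

*Case 1: $W_{el}>W_{sh}$ at $d$.* By Lemma 4, Sh is not optimal at any $d'\le d$. Lemma 1 then gives $T\le\bar A/4$. If the action is capped, $\bar A\le2Z\le2H$. If it is uncapped, (F2) and (F3) give $H\ge3A/4\ge3\bar A/8$. Either way, $T\le3H/4$.

*Case 2: $W_{el}\le W_{sh}$ at $d$.* Since $f\le j^2/8$, (2) gives $\sqrt{2k}\,L\le Y-\beta c+j$. Here $L=X-b+r\varepsilon b$, $Y-\beta c=Z+r\varepsilon c$ and $\sqrt{2k}\,b\ge c$. Therefore
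$$\sqrt{2k}\,(X-b)\le Q:=2j+\varepsilon a,\qquad\text{and so}\qquad k\xi(X-x)\le Q^2/8. \tag{14}$$

If the action is capped, then (5), (F1) and $Q=2Z-\varepsilon a$ give
$$W\le\frac{Q^2}{8}+\frac{\varepsilon aZ}{2}+mZ=\frac{Z^2}{2}+\frac{\varepsilon^2a^2}{8}+mZ\le\frac98H^2.$$

If it is uncapped, then $W\le k\xi N+K^2/8$, and we bound $k\xi N$ in two ways. First, $Q\le2A$ by (F3), so
$$k\xi N=k\xi(X-x)+k\varepsilon^2\xi x\le Q^2/8+A^2/2\le A^2.$$
Thus $W\le9A^2/8$.

Second, we claim that $k\xi N\le2K^2$. If $x=X$, then $k\xi N\le A^2/2\le2K^2$. If $x<X$, put $\nu=\xi/(X-b)\le1$. Then $\nu a\le x$, so $\nu Q\le2j+\varepsilon x\le2K$. By (F3) and (14),
$$k\xi N\le k\xi^2\le(\nu Q)^2/2\le2K^2.$$
Thus $W\le17K^2/8\le\frac98(3K/2)^2$. The two bounds together give $W\le9H^2/8$. ∎

**Proof of Theorem 2(ii).** Part (i) used a rebate only when $t_*^2<\underline u$, and then $T>\sqrt o$. Take $H$ from Lemma 5. Since $s\ge2\lambda$, $o\le H^2/16$ and $\lambda<3/16$,
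$$\underline u=(1-s)o+2\lambda T^2\le\Big(\frac{1-2\lambda}{16}+\frac{9\lambda}{8}\Big)H^2=\Big(\frac1{16}+\lambda\Big)H^2\le\frac{H^2}{4}.$$
So a price cut delivers the rent $\underline u$ at a cost of at most $\underline u-t_*^2$. By (12), $\Lambda_0(s)\le\lambda(s)$.

For the other bound, use the action of Lemma 3(ii) at every $d$. Its rent is increasing, so this policy is 1-safe, and its payoff is nonnegative. By (7) and Lemma 3, $v\ge(\min\{1,\eta\}-8\zeta)\Omega$ and $W\le(1+8\zeta)\Omega$. Hence $v/W\ge\min\{1,\eta\}-16\zeta$. ∎

## Appendix D. Proof of Theorem 3

Take $\varepsilon=1$, $r=0.84$, $a=\alpha_M=C_M=1$, $\alpha_e=0.58$ and $o=10^{-8}$, with all other costs zero. Then A.1 holds, with $d_0=4\times10^{-4}$.

Put $z=d/Y$. Divide $\xi$, $D$ and $t$ by $Y$, and divide payoffs and rents by $Y^2$. Then
$$W_{sh}=\tfrac{25}{32},\qquad W_{el}=\tfrac{29}{32}(0.84+0.16z)^2.$$

Under co-existence, $v+u=k\xi(1-D)^++D(1+\xi-D)$, where $\xi\le\min\{z,D\}$. This expression increases in $\xi$. Let $\Pi(z)$ be its maximum over $D\ge0$ with $\xi=\min\{z,D\}$. The function $\Pi$ is continuous, and values $D>1$ can be ignored. We bound it in two ranges.

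- For $z\le2/3$, replace $\xi$ by $z$ and maximize over $D$. This gives $\Pi\le0.58z+(1+0.42z)^2/4\le0.982\,W_{el}$. The last inequality holds at $z=2/3$, and its left side has the larger derivative throughout.
- For $z\ge2/3$, the expression increases for $D\le z$. On $[z,1]$ its derivative is at most $1-1.58z<0$. So $\Pi=z+0.58z(1-z)$. This value is attained in Op, and hence $\Pi\le W+10^{-8}$.

Suppose that a price-only 1-safe policy has $v\ge0.82\,W$ everywhere. Where it uses co-existence, $u/W\le\Pi/W-0.82$. Where it uses Sh, the identity $v=W_{sh}-(\sqrt{W_{sh}}-\sqrt{2u})^2$ gives
$$u/W\ge\psi(W_{sh}/W),\qquad \psi(y):=\tfrac12\big(\sqrt y-\sqrt{y-0.82}\big)^2.$$
The function $\psi$ is decreasing, with $\psi(1)>0.165$ and $\psi(0.963)>0.181$.

Near $d_0$, both $W_{el}$ and $\Pi$ are below $0.64<0.82\,W_{sh}$. The policy must therefore use Sh there, which leaves the out-house a positive utility. By safety it never uses E$\ell$. As $z\to1$ we have $\Pi\to1$, so eventually $W_{sh}<0.82\,W$ and the policy uses co-existence.

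Let $d^*>d_0$ be the infimum of the potentials at which it uses co-existence. Safety and continuity give, at $d^*$,
$$\psi(W_{sh}/W)\le\Pi/W-0.82.$$
If $z\le2/3$, the left side exceeds $0.165$ and the right side is at most $0.162$. If $z\ge2/3$, then $W\ge W_{el}>0.812$, so $W_{sh}/W<0.963$. The left side then exceeds $0.181$, while the right side is below $0.181$. Both cases are impossible. ∎

## Appendix E. Proof of Theorem 4

(i) As a function of $\bar d$, the realized rent is nondecreasing, and the realized payoff is at most $W(\bar d)$. By Lemma 3(i), the pair satisfies (8) at $\bar d$. So the proof of Theorem 1 applies with $s=1$. Conversely, the price-only band policy with $s=1$ induces no shedding.

For the other two parts, write $e=\varepsilon^2$ and let $d\to\infty$. By Lemma 3(iii) and (2),
$$\liminf\frac{W}{d^2}\ge e\max\{1,\eta\},\qquad \frac{W_{sh}}{d^2}\to\frac1{8\beta},\qquad \frac{W_{el}}{d^2}\to\frac{ke}{4\beta}<\frac1{8\beta}. \tag{15}$$
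So E$\ell$ is eventually not optimal. Along any sequence of best co-existence actions, pass to a subsequence on which the type and $\chi$ are fixed and $x/(\varepsilon d)\to\vartheta\in[0,1]$.

(ii) Here $1/(8\beta)<e$ and $(1+e)^2/8<e$. The first inequality excludes Sh for large $d$, and the second implies $e>1/6$.

By (F2), uncapped actions satisfy $W_{co}/d^2\to\Phi(\chi k)$, where
$$\Phi(y)=ye\vartheta\big(1-(1-e)\vartheta\big)+\tfrac18\big(1+(1-y)e\vartheta\big)^2.$$
The function $\Phi$ is convex in $y$, and $\Phi(0)\le(1+e)^2/8<e$. Further, $\Phi(1/2)-e$ is convex in $e$. At $e=1$ we have $\Phi(1/2)\le25/32<1$. At $e=1/6$,
$$\Phi(1/2)=\frac18+\frac{5\vartheta}{48}-\frac{79\vartheta^2}{1152}\le\frac18+\frac{25}{632}<\frac16.$$
Hence $\Phi(1/2)<e$, and so $\Phi(\chi k)<e$. By (15), there is $d^\dagger$ beyond which every optimal action is capped. By Lemma 1, such an action lies in Op.

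Suppose that the out-house earns a positive utility at some $d_1$. For $\bar d\ge d_1$, it then never keeps more than $d^\dagger$. The coalition receives at most $W(d^\dagger)$, while $W(\bar d)\to\infty$. The realized loss is therefore $1$.

Finally, at $d_0$ we have $P\le\zeta R^2$ and $\sqrt o\le\zeta R$. By (8), an action with $u=o$ earns at most $2\zeta R^2$. Since $W\ge(1/8-\zeta)R^2$, such an action is not optimal when $\zeta<1/24$.

(iii) By (5), capped actions satisfy $W_{co}/d^2\to ke\vartheta(1-\vartheta)+e\vartheta\le e<e\eta$. By (15), they are eventually not optimal. The remaining optimal actions have $t_*=B/4$ or $t_*=K/4$, and both values are at least $(d-c)/4$. ∎
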